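# Regret Matching with Fast Markovian Targets: Sharp Thresholds for Convergence to the Correlated Equilibria of the Averaged Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—Krishnamurthy, Maskery and Yin analyzed sensor activation by regret matching with constant step size ε, for targets whose jump rate ρ is at most of order ε. We remove this speed restriction. For every finite game driven by an exogenous, irreducible, finite Markov chain with transition matrix I + ρQ and holding probabilities at least 1/2, the steady-state mean square distance between the empirical play and the correlated equilibrium set of the averaged game is O(ε/ρ + ε^{2/3}). Thus ρ ≫ ε suffices for averaging in steady state. On the usual stochastic approximation time scale, ρ ≫ ε log(1/ε) suffices. Examples show that neither condition can be weakened in general, that the term ε/ρ is attained, and that the linear dependence of the corresponding equilibrium-gap bound on the number of sensors is necessary. The proof uses a measure, built from spanning trees, that the algorithm preserves up to an explicit factor.**

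***Index Terms*—Adaptive filter, averaging, correlated equilibrium, entropy production, Markov chain tree theorem, regime switching, regret matching, sensor activation.**

## I. INTRODUCTION

A battery-powered sensor must repeatedly decide whether a measurement is worth its energy cost. The answer depends on where the targets are and on what the other sensors do. Krishnamurthy, Maskery and Yin [1] modeled this as a game and gave each sensor a constant step size version of the regret matching rule of Hart and Mas-Colell [2].

Their Theorems 3.1 and 3.2 treat targets that are static, slower than the filter, or matched to it. In the first two cases the conclusion is convergence to, or tracking of, the correlated equilibrium set. In the matched case it is a switched differential inclusion whose limit set is left open. Faster targets are not covered, although for given target dynamics every sufficiently small step size puts the network in that case.

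This paper determines what the network does when the targets outrun it. Write ε for the step size and ρ for the jump rate of the targets. The targets form an irreducible finite Markov chain with positive holding probabilities, unaffected by the sensors. We prove the following.

- **A bound for all speeds.** With $L$ sensors, each having a bounded number of actions, each correlated equilibrium inequality of the averaged game is violated in steady state by $O(L\varepsilon/\gamma+(L\varepsilon)^{2/3})$ in mean square. Here $\gamma$ is a spectral gap of the target chain, of order ρ in the model of [1]. We also give finite-time bounds, and show that empirical correlations between targets and actions vanish in steady state as $L\varepsilon/\gamma\to0$ (Theorem 3.1).
- **Two thresholds.** In a fixed game, averaging holds in steady state if $\rho\gg\varepsilon$, and on the time scale $1/\varepsilon$ if $\rho\gg\varepsilon\log(1/\varepsilon)$ (Theorem 3.2). One two-sensor game shows that both conditions are sharp and that the term $\varepsilon/\rho$ is attained (Theorem 4.1).
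- **Network size.** The factor $L$ in $L\varepsilon/\gamma$ is necessary in the worst case (Theorem 4.2).
- **Matched targets.** An elementary example answers the question left open in [1] in the negative (Theorem 4.3).

We make no optimality claim for the term $\varepsilon^{2/3}$. We neither use nor claim to sharpen the mean square bound stated in [1] for slow targets. Our lower bounds use abstract two-action games rather than the ZigBee utility.

Why does the usual averaging argument not apply? It requires the iterate, and with it the distribution of play, to change little while the targets mix. But the invariant distribution of a sensor's switching rule depends only on ratios of positive regrets, and the algorithm drives these regrets toward zero. A very small change in the regrets can therefore change the play completely. Small regret yields obedience conditions on the joint distribution of targets and actions, as in a Bayes correlated equilibrium [3], but does not make the two independent. In Theorem 4.1, averaging actually fails on the time scale $1/\varepsilon$ for some speeds with $\rho/\varepsilon\to\infty$.

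The differential inclusion method in [1] comes from Benaïm, Hofbauer and Sorin [4]. Later tracking results for variants of the algorithm [5], [6] concern chains that evolve no faster than the step size. The closest fast-chain result we know is that of Hashemi, Yin and Wang [7, Theorem 4.6]. They obtain an averaged differential equation for sign-error filters with a locally linearizable mean field, when $\rho=\varepsilon^{p}$ and $1/2<p<1$. Hartline, Syrgkanis and Tardos [8] study no-regret learning when types are redrawn independently in each round.

Several ingredients of our proof are borrowed. The quadratic regret potential is that of [2]. The Markov chain tree theorem [9] was applied to internal regret in [10], and volume preservation was used to study regularized learning in [11]. Bounding Dirichlet forms by entropy production is the method of [12], and the first step of Lemma 3.1 is of the type found in [13]. The idea that dissipation limits what a sensor can learn comes from stochastic thermodynamics [14]. To our knowledge, the identity (14) for inertial regret matching and its consequences for averaging are new.

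Section II gives the model, Section III the upper bounds, and Section IV the examples. Section V concludes. The Appendix proves that the steady-state limits exist.

## II. DECENTRALIZED NODE ACTIVATION WITH MOVING TARGETS

### A. Target Model and Utility Function

*1) Target Model:* The target configuration $\theta_n$ is a Markov chain on a finite set $\Theta$. Its transition matrix $P$ is irreducible with positive diagonal, and $\nu$ is its stationary distribution. Let $(\xi,\xi')$ be two consecutive states of the stationary chain. Let $\gamma$ be the largest number in $[0,1]$ such that

$$E\operatorname{Var}(g(\xi)\mid\xi')\ge\gamma\operatorname{Var}g(\xi)\quad\text{for all }g.\tag{1}$$

This is the spectral gap of the multiplicative reversibilization of $P$ [15].

For any stationary chain whose holding probabilities are at least $a$, the conditional law of $\xi$ given $\xi'$ has mass at least $a$ at $\xi'$. Writing the variance as a sum over pairs gives

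$$E\operatorname{Var}(g(\xi)\mid\xi')\ge a\,E(g(\xi)-g(\xi'))^2.\tag{2}$$

Hence $\gamma>0$. In the model of [1], $P=I+\rho Q$ for a generator $Q$. If $Q$ is irreducible and $\rho\max_i|Q_{ii}|\le1/2$, then (2) gives $\gamma\ge c_Q\rho$, where $c_Q>0$ depends only on $Q$.

*2) Utility:* Sensor $l\in\{1,\dots,L\}$ has an action set $S^l$ of size $m_l\ge2$. Put $S=\prod_lS^l$ and $m=\max_lm_l$. The utilities $u^l(\theta,x)$ are arbitrary. For $j\ne k$ in $S^l$, define

$$H^l_{jk}(\theta,x)=\mathbf 1\{x^l=j\}\big(u^l(\theta,k,x^{-l})-u^l(\theta,j,x^{-l})\big).\tag{3}$$

We choose units so that $|H^l_{jk}|\le1$. The *averaged game* has utilities $\sum_\theta\nu(\theta)u^l(\theta,\cdot)$, and we write $\bar H=\sum_\theta\nu(\theta)H(\theta,\cdot)$.

### B. Adaptive Filtering Rule

**Algorithm 2.1** ([1], constant step size): Fix $0<\varepsilon\le1/2$ and $\mu>m-1$. Choose any $\theta_0$, any joint action $X_0$, and any regrets $R^l_0(j,k)\in[-1,1]$, $j\ne k$. For $n\ge0$, repeat the following.

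1) *Random moves.* Given the past, the targets and the sensors move independently. The targets move according to $P$. Sensor $l$ switches from $j=X^l_n$ to each $k\ne j$ with probability

$$R^l_n(j,k)^+/\mu,\tag{4}$$

and otherwise stays at $j$.

2) *Regret update.*

$$R_{n+1}=(1-\varepsilon)R_n+\varepsilon H(\theta_{n+1},X_{n+1}).\tag{5}$$

*Discussion of Algorithm 2.1:*

*i) Inertia:* Each sensor keeps its action with probability at least $1-(m-1)/\mu>0$.

*ii) Row structure:* Only the row of $R^l$ indexed by the current action receives new data in (5). The other rows are just discounted. Our analysis rests on this property.

## III. GAME THEORETIC ANALYSIS OF ALGORITHM 2.1

### A. Correlated Equilibria and Global Network Performance

Regarding functions on $S$ as vectors, the correlated equilibrium sets of the game at $\theta$ and of the averaged game are

$$\mathcal C(\theta)=\{z:H^l_{jk}(\theta,\cdot)\cdot z\le0\ \ \forall l,j,k\},\qquad\bar{\mathcal C}=\{z:\bar H^l_{jk}\cdot z\le0\ \ \forall l,j,k\},\tag{6}$$

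where $z$ ranges over distributions on $S$. The global network performance is the discounted empirical distribution

$$z_{n+1}=(1-\varepsilon)z_n+\varepsilon\,\mathbf e_{X_{n+1}},\tag{7}$$

where $\mathbf e_x$ is the point mass at $x$ and $z_0$ is any distribution. Its interpolation is $z^\varepsilon(t)=z_{\lfloor t/\varepsilon\rfloor}$. Distances between distributions are in $\ell^1$.

For a sequence $f_n$, write

$$[f]_n=\sum_{t=1}^n\varepsilon(1-\varepsilon)^{n-t}f_t,\qquad\langle f\rangle=\lim_{n\to\infty}Ef_n.$$

Every limit $\langle\cdot\rangle$ used below exists by Lemma A.1. Define

$$D=1+\sum_l(m_l^2-1),\qquad\Lambda=\log\frac1{\min_\theta\nu(\theta)}+3D\log\frac1\varepsilon.\tag{8}$$

For sleep/active sensors, $D=3L+1$. Note that $\Lambda\ge D$. The letter $C$ denotes constants that depend only on $m$ and $\mu$.

### B. Entropy Balance for the Adaptive Filter

We first record what a small loss of relative entropy implies for one step of a Markov chain.

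**Lemma 3.1:** Let $K$ be a finite stochastic matrix with positive invariant distribution $\pi$. For a distribution $p$, let $\Delta=\mathrm{KL}(p\|\pi)-\mathrm{KL}(pK\|\pi)$. Then $\Delta\ge0$. If $K$ satisfies (1) with $\gamma>0$, then

$$\|p-\pi\|_1^2\le4\Delta/\gamma.\tag{9}$$

If $K(j,j)\ge1-\kappa\ge a>0$ for all $j$, then

$$\|pK-p\|_1^2\le4\kappa\Delta/a.\tag{10}$$

*Proof:* Let $(\xi,\xi')$ be a stationary pair for $K$. Put $f=p/\pi$, $g=\sqrt f$ and $f'=pK/\pi$, so that $f'(\xi')=E[f(\xi)\mid\xi']$. Since $s\log(s/t)-s+t\ge(\sqrt s-\sqrt t)^2$,

$$\Delta=E\Big[f(\xi)\log\frac{f(\xi)}{f'(\xi')}\Big]\ge E\big(g(\xi)-\sqrt{f'(\xi')}\big)^2\ge E\operatorname{Var}(g(\xi)\mid\xi').$$

By Cauchy–Schwarz and $Eg(\xi)^2=1$,

$$\|p-\pi\|_1^2\le E(g(\xi)-1)^2\,E(g(\xi)+1)^2=4\operatorname{Var}g(\xi).$$

With (1), this proves (9). Next,

$$\|pK-p\|_1^2\le\big(E|f(\xi)-f(\xi')|\big)^2\le E(g(\xi)-g(\xi'))^2\;E\big[2f(\xi)+2f(\xi');\ \xi\ne\xi'\big].$$

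The first factor is at most $\Delta/a$ by (2). The second equals $4\sum_jp(j)(1-K(j,j))\le4\kappa$. ∎

Call $F:\Theta\times S\to[-1,1]$ *centered* if $\sum_\theta\nu(\theta)F(\theta,x)=0$ for every $x$. Fix such an $F$ and $V_0\in[-1,1]$, and let

$$V_{n+1}=(1-\varepsilon)V_n+\varepsilon F(\theta_{n+1},X_{n+1}).\tag{11}$$

Put $b=\sum_l(m_l-1)$. The vector $W_n=(R_n,V_n)$ lies in the cube $[-1,1]^{D-b}$. It obeys $W_{n+1}=\Psi_{\theta_{n+1},X_{n+1}}(W_n)$, where

$$\Psi_{\theta,x}(w)=(1-\varepsilon)w+\varepsilon\,(H(\theta,x),F(\theta,x)).$$

*An auxiliary process:* Since $W_n$ has no density, we introduce, for the analysis only, a process $(\theta_n,\tilde X_n,\tilde W_n)$. Let $\eta=\varepsilon^2$ and $\eta_n=\eta(1-\varepsilon)^n$. The auxiliary process differs from the original in two ways:

- It starts from $\tilde W_0=(1-\eta)W_0+\eta U$, with $U$ uniform on the cube.
- In (4), it uses $\max\{\tilde R^l_n(j,k),\eta_n\}$ in place of the positive part.

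Run both processes with the same targets, and couple each sensor's moves maximally. As long as all actions have agreed, $\|\tilde W_n-W_n\|_\infty\le2\eta_n$, so a given sensor disagrees at the next step with probability at most $2\eta_n(m-1)/\mu\le2\eta_n$. Since $\sum_n\eta_n=\varepsilon$,

$$\Pr\big(\|\tilde W_n-W_n\|_\infty\le2\eta\ \text{ for all }n\big)\ge1-2L\varepsilon.\tag{12}$$

*The tree weight:* Let $\mathcal T^l_j$ be the set of spanning trees on $S^l$ with all edges directed toward $j$. Its size does not depend on $j$. For $w=(r,v)$ in the cube, define

$$T_n(x,w)=\prod_{l=1}^L\ \frac1{|\mathcal T^l_{x^l}|}\sum_{\tau\in\mathcal T^l_{x^l}}\ \prod_{(i\to k)\in\tau}\max\{r^l(i,k),\eta_n\}.\tag{13}$$

Then $\eta_n^b\le T_n\le1$. This weight has two further properties.

First, the Markov chain tree theorem [9] states that the stationary probability of a state $j$ in an irreducible finite chain is proportional to the sum, over trees directed toward $j$, of the products of the transition probabilities along the edges. So the $l$th factor of (13), as a function of $x^l$, is invariant for the auxiliary transition matrix of sensor $l$ at time $n$.

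Second, a tree directed toward $x^l$ has no edge leaving $x^l$. It therefore uses only rows of $r^l$ that $\Psi_{\theta,x}$ multiplies by $1-\varepsilon$. The floor $\eta_n$ shrinks by the same factor. Hence

$$T_{n+1}\big(x,\Psi_{\theta,x}(w)\big)=(1-\varepsilon)^b\,T_n(x,w)\quad\text{for all }\theta,x,w.\tag{14}$$

For a probability density $p$ of $(\theta,x,w)$, put

$$\mathcal E_n(p)=\sum_{\theta,x}\int p\log\frac{p}{\nu(\theta)T_n(x,w)}\,dw.$$

Let $p_n$ be the density of $(\theta_n,\tilde X_n,\tilde W_n)$, and $p_n'$ that of $(\theta_{n+1},\tilde X_{n+1},\tilde W_n)$. By induction these densities exist and are bounded, so their entropies are finite. Set $\sigma_n=\mathcal E_n(p_n)-\mathcal E_n(p_n')$.

**Lemma 3.2:** Carry out the $L+1$ random moves of step $n$ one at a time, in any order. For any one move, let $\Delta$ be the quantity of Lemma 3.1, with $p$ the conditional law of the moving coordinate given all other coordinates just before that move. Then $0\le E\Delta\le\sigma_n$. Moreover, for every $N$,

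$$\sum_{n<N}\sigma_n\le2D\varepsilon N+\Lambda.\tag{15}$$

*Proof:* Given $\tilde W_n$, the moves act independently on different coordinates, so every order leads from $p_n$ to $p'_n$. Each move leaves the joint law of the other coordinates unchanged. The conditional law of the moving coordinate under the weight $\nu T_n$ is invariant for that move. By the chain rule for relative entropy, the move lowers $\mathcal E_n$ by $E\Delta\ge0$. These decrements add up to $\sigma_n$, which proves the first claim.

For each $(\theta,x)$, the map $\Psi_{\theta,x}$ is injective with Jacobian $(1-\varepsilon)^{D-b}$. Together with (14), this gives

$$\mathcal E_{n+1}(p_{n+1})=\mathcal E_n(p_n')-D\log(1-\varepsilon)\le\mathcal E_n(p_n)-\sigma_n+2D\varepsilon.$$

Since $p_0\le(2\eta)^{-(D-b)}$ and $T_0\ge\eta^b$,

$$\mathcal E_0(p_0)\le\log(1/\min\nu)+D\log(1/\eta)-(D-b)\log2.$$

Since $T_N\le1$, Jensen's inequality gives

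$$\mathcal E_N(p_N)\ge-\log|S|-(D-b)\log2.$$

Finally, $\log|S|\le b\le D/3\le D\log(1/\varepsilon)$. Thus $\mathcal E_0(p_0)-\mathcal E_N(p_N)\le\Lambda$, and summing over $n$ proves (15). ∎

We now return to the original algorithm. Let $\Phi^l_n=\sum_{j\ne k}(R^l_n(j,k)^+)^2$.

**Lemma 3.3:** There are numbers $\delta_n\ge0$ with

$$\delta_n\le4\varepsilon\Lambda,\qquad\frac1N\sum_{n=1}^N\delta_n\le3D\varepsilon+\frac\Lambda N\quad\text{for all }n,N,\tag{16}$$

such that, for all $n$ and $l$,

$$EV_n^2\le(1-\varepsilon)^nV_0^2+C\delta_n/\gamma,\qquad E\Phi^l_n\le(1-\varepsilon)^n\Phi^l_0+C\delta_n^{2/3}.\tag{17}$$

*Proof: Step 1 (the targets move last).* Let $p$ be the conditional law of $\theta_n$ given $Z=(\tilde X_{n+1},\tilde W_n)$. Then $\theta_{n+1}$ has conditional law $pP$. Since $F$ is centered,

$$\big|E[F(\theta_{n+1},\tilde X_{n+1})\mid Z]\big|\le\|pP-\nu\|_1\le\|p-\nu\|_1.$$

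By (9) and Lemma 3.2, $E\|p-\nu\|_1^2\le4\sigma_n/\gamma$. Put $v_n=E\tilde V_n^2$. Squaring (11), and noting that $\tilde V_n$ is a coordinate of $Z$, we get

$$v_{n+1}\le(1-2\varepsilon)v_n+4\varepsilon\sqrt{v_n\sigma_n/\gamma}+4\varepsilon^2\le(1-\varepsilon)v_n+4\varepsilon(\sigma_n/\gamma+\varepsilon).\tag{18}$$

*Step 2 (sensor $l$ moves last).* The inequality $((r+h)^+)^2\le(r^+)^2+2r^+h+h^2$ gives

$$\tilde\Phi^l_{n+1}\le(1-2\varepsilon)\tilde\Phi^l_n+2\varepsilon A_n+4m^2\varepsilon^2,\qquad A_n=\sum_{j\ne k}\tilde R^l_n(j,k)^+H^l_{jk}(\theta_{n+1},\tilde X_{n+1}).$$

Now condition on $Z=(\theta_{n+1},\tilde X^{-l}_{n+1},\tilde W_n)$. This fixes the transition matrix $K$ of sensor $l$ and the vector $u=u^l(\theta_{n+1},\cdot,\tilde X^{-l}_{n+1})$, whose oscillation is at most 1. We have

$$A_n\le\mu\,(Ku-u)(\tilde X^l_{n+1})+m\eta.$$

If $p$ is the conditional law of $\tilde X^l_n$, then that of $\tilde X^l_{n+1}$ is $pK$. Therefore

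$$E[A_n\mid Z]\le\mu\,(pK-p)Ku+m\eta\le\mu\|pK-p\|_1+m\eta.$$

Apply (10) with $a=1-(m-1)/\mu$ and

$$\kappa=\max_j(1-K(j,j))\le\frac m\mu\Big(\sqrt{\tilde\Phi^l_n}+\eta\Big).$$

With $\varphi_n=E\tilde\Phi^l_n$, Cauchy–Schwarz and Lemma 3.2 give

$$EA_n\le C\sigma_n^{1/2}(\varphi_n^{1/4}+\varepsilon)+m\varepsilon^2.$$

By Young's inequality with exponents $4/3$ and $4$, this is at most $\varphi_n/2+C(\sigma_n^{2/3}+\varepsilon)$. Hence

$$\varphi_{n+1}\le(1-\varepsilon)\varphi_n+C\varepsilon(\sigma_n^{2/3}+\varepsilon).\tag{19}$$

*Step 3 (removing the perturbation).* Put

$$\delta'_n=D\varepsilon+\sum_{t<n}\varepsilon(1-\varepsilon)^{n-1-t}\sigma_t.$$

Iterate (18) and (19), using Jensen's inequality in (19). This gives (17) for the auxiliary process, with $\delta'_n$ in place of $\delta_n$.

By (12), passing to the original process changes each second moment, at time 0 or $n$, by at most $CD\varepsilon\le C\delta'_n$. This is absorbed in the first bound of (17), since $\gamma\le1$. It is absorbed in the second when $\delta'_n\le1$, and that bound is trivial otherwise because $\Phi^l_n\le m^2$. So (17) holds with $\delta'_n$. By (15), $\delta'_n$ satisfies the second inequality in (16).

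Let $n_*=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$, so that $\varepsilon n_*\le2\log(1/\varepsilon)$. For $n\le n_*$, (15) gives

$$\delta'_n\le D\varepsilon+\varepsilon(2D\varepsilon n_*+\Lambda)\le4\varepsilon\Lambda.$$

This bound is uniform in the initial state. For $n>n_*$, apply it from time $n-n_*$ using the Markov property. The initial terms then contribute at most $m^2(1-\varepsilon)^{n_*}\le m^2\varepsilon$. After enlarging $C$, (17) therefore also holds with $4\varepsilon\Lambda$ in place of $\delta_n$, for every $n$. Take $\delta_n=\min\{\delta'_n,4\varepsilon\Lambda\}$. ∎

### C. Convergence Analysis for Targets of Arbitrary Speed

The equilibrium gap of sensor $l$ in the averaged game, and the initial discrepancy, are

$$g^l_n=\max_{j\ne k}(\bar H^l_{jk}\cdot z_n)^+,\qquad\iota=\max_{l,\,j\ne k}\Big(R^l_0(j,k)^++\big|R^l_0(j,k)-\bar H^l_{jk}\cdot z_0\big|\Big)\le3.$$

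The following is our main result.

**Theorem 3.1:** Consider Algorithm 2.1 under the assumptions of Section II, and put $B(\delta)=\delta/\gamma+\delta^{2/3}$. For every initial condition and every sensor $l$, the following hold, with $C$ depending only on $m$ and $\mu$.

1) *Steady state:*
$$\lim_{n\to\infty}E(g^l_n)^2\le C\Big(\frac{D\varepsilon}\gamma+(D\varepsilon)^{2/3}\Big).$$

2) *Finite horizon:* For all $N\ge1$,
$$\frac1N\sum_{n=1}^NE(g^l_n)^2\le C\Big(B\big(D\varepsilon+\Lambda/N\big)+\frac{\iota^2}{\varepsilon N}\Big).$$

3) *Every instant:* For all $n\ge0$,
$$E(g^l_n)^2\le C\big(B(\varepsilon\Lambda)+\iota^2(1-\varepsilon)^n\big).$$

4) *Decoupling:* For every centered $F$, let $V_n=[F(\theta,X)]_n$. Then
$$\lim_{n\to\infty}EV_n^2\le\frac{CD\varepsilon}\gamma,\qquad\frac1N\sum_{n=1}^NEV_n^2\le\frac{C(D\varepsilon+\Lambda/N)}\gamma,\qquad\sup_nEV_n^2\le\frac{C\varepsilon\Lambda}\gamma.$$

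*Interpretation of Theorem 3.1:* To remain correlated with moving targets, the network must produce entropy at a rate of order at least $\gamma$. Discounting supplies only order $D\varepsilon$ per step, whatever the utilities are. A precisely specified initial condition supplies a further amount of at most $\Lambda$, once. This accounts for the logarithm in Part 3 and its absence from Part 1.

In Part 4, one may take $F(\theta,x)=(\mathbf 1\{\theta=\theta'\}-\nu(\theta'))\mathbf 1\{x=x'\}$. So when the bound is small, the joint empirical distribution of targets and actions is entrywise close to $\nu$ times the empirical distribution of actions. The steady-state bounds depend on the target chain only through $\gamma$.

*Proof:* Part 4 follows from Lemma 3.3 with $V_0=0$. Indeed, the limit exists by Lemma A.1, so it equals the limit of the time averages.

For the other parts, fix $l,j,k$ and choose

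$$F=\tfrac12(\bar H^l_{jk}-H^l_{jk}),\qquad V_0=\tfrac12\big(\bar H^l_{jk}\cdot z_0-R^l_0(j,k)\big).$$

This $F$ is centered. By (5), (7) and (11), $\bar H^l_{jk}\cdot z_n=R^l_n(j,k)+2V_n$ for all $n$. Lemma 3.3 gives

$$E\big((\bar H^l_{jk}\cdot z_n)^+\big)^2\le2E\Phi^l_n+8EV_n^2\le C\big(\iota^2(1-\varepsilon)^n+B(\delta_n)\big).$$

Use (16) and the concavity of $B$, and sum over the fewer than $m^2$ pairs $(j,k)$. This proves Parts 2 and 3. Part 1 follows from Part 2 and Lemma A.1 on letting $N\to\infty$. ∎

### D. Distance to the Correlated Equilibrium Set

We now specialize to the target model of [1].

**Theorem 3.2:** Let $P=I+\rho Q$, where $Q$ is an irreducible generator, $\rho>0$ and $\rho\max_i|Q_{ii}|\le1/2$. There is a constant $C'$, depending only on the utilities, $Q$ and $\mu$, such that the following hold for every initial condition.

1) *Fast targets:* $\displaystyle\lim_{n\to\infty}E\operatorname{dist}(z_n,\bar{\mathcal C})^2\le C'(\varepsilon/\rho+\varepsilon^{2/3})$.

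2) *Slow targets:* $\displaystyle\lim_{n\to\infty}E\operatorname{dist}(z_n,\mathcal C(\theta_n))^2\le C'(\rho/\varepsilon+\varepsilon^{2/3})$.

3) *Interpolated process:* Let $\varepsilon\to0$ with $\rho/(\varepsilon\log(1/\varepsilon))\to\infty$, and let $q_\varepsilon\to\infty$. For every $t_0<\infty$,
$$\sup_{0\le t\le t_0}\operatorname{dist}\big(z^\varepsilon(q_\varepsilon+t),\bar{\mathcal C}\big)\to0\quad\text{in probability.}$$
If $\iota=0$, this also holds with $q_\varepsilon=0$.

*Interpretation of Theorem 3.2:* Parts 1 and 2 hold at every speed. For small ε, the network in steady state plays the averaged game when $\rho\gg\varepsilon$ and the current game when $\rho\ll\varepsilon$. Part 3 extends the weak convergence conclusion of [1, Theorem 3.1, Part 4] from static targets to fast ones.

*Proof:* Hoffman's error bound [16] implies that, if some distribution satisfies $Az\le0$, then the distance of any distribution $z$ from the set of such distributions is at most a constant depending on $A$ times $\max_i(Az)_i^+$. Correlated equilibria exist, so this applies to the sets (6).

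Since $\gamma\ge c_Q\rho$, Part 1 follows from Part 1 of Theorem 3.1. Part 3 of that theorem gives the convergence in Part 3 at each fixed $t$. As $\|z_{n+1}-z_n\|_1\le2\varepsilon$, convergence on finite grids implies uniform convergence on $[0,t_0]$.

For Part 2, let $U_n=H^l_{jk}(\theta_n,\cdot)\cdot z_n-R^l_n(j,k)$. Then $|U_n|\le2$, and $U_{n+1}=(1-\varepsilon)U_n$ unless the targets jump. Hence

$$EU_{n+1}^2\le(1-\varepsilon)EU_n^2+4\rho\max_i|Q_{ii}|,$$

so $\langle U^2\rangle\le C'\rho/\varepsilon$. Lemma 3.3 gives $\langle\Phi^l\rangle\le C(D\varepsilon)^{2/3}$. Hoffman's bound completes the proof. ∎

## IV. EXAMPLES AND LOWER BOUNDS

In this section each sensor is active ($+1$) or asleep ($-1$). Sensor $l$ receives $d^l(\theta,x^{-l})\in[-1,1]$ when active and 0 when asleep. We fix $\mu>1$, set $R_0=0$, and take $z_0$ uniform. The letters $c,c_1,c_2$ denote positive constants that depend at most on $\mu$.

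Let $r^l_n$ be the sum of the positive parts of the two regrets of sensor $l$. By Lemma 3.3,

$$\langle(r^l)^2\rangle\le C(D\varepsilon)^{2/3},\qquad\sup_nE(r^l_n)^2\le C(\varepsilon\Lambda)^{2/3}.\tag{20}$$

By (3) and (5),

$$R^l_n(-,+)-R^l_n(+,-)=[d^l]_n,\qquad R^l_n(-,+)+R^l_n(+,-)=-[X^ld^l]_n.\tag{21}$$

The regret in the row of the action not currently played is nonnegative. Indeed, it is either still zero, or was positive when that action was last left and has only been discounted since. So $X^l_n[d^l]_n\ge-r^l_n$. From this, (21) and the identity $-(s+t)=|s-t|-2\max\{s,t\}$, we obtain

$$X^l_n[d^l]_n\ge|[d^l]_n|-2r^l_n,\qquad[X^ld^l]_n\ge|[d^l]_n|-2r^l_n.\tag{22}$$

In particular, $X^l_n$ is the sign of $[d^l]_n$ whenever $|[d^l]_n|>r^l_n$.

A *binary target* takes the values $\pm1$ and flips with probability $\rho\in(0,1/2]$ at each step. Then $E\theta_s\theta_t=(1-2\rho)^{|t-s|}$. With $\lambda=(1-2\rho)(1-\varepsilon)$, summing geometric series shows that $E[\theta]_n^2$ increases to

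$$\frac{\varepsilon(1+\lambda)}{(2-\varepsilon)(1-\lambda)}\in\Big[\frac\varepsilon{2(\varepsilon+2\rho)},\ \frac\varepsilon{2\rho}\Big].\tag{23}$$

For $t_1\le t_2\le t_3\le t_4$, we have $E\theta_{t_1}\theta_{t_2}\theta_{t_3}\theta_{t_4}=E\theta_{t_1}\theta_{t_2}\,E\theta_{t_3}\theta_{t_4}$. This is one of three nonnegative pairings, so $E[\theta]_n^4\le3(E[\theta]_n^2)^2$. Hölder's inequality now gives

$$\langle|[\theta]|\rangle\ge\sqrt{\frac\varepsilon{6(\varepsilon+2\rho)}}.\tag{24}$$

### A. Sharpness of the Two Thresholds

Consider one binary target and two sensors, with actions $x$ and $y$ and gains

$$d^1=(2y-\theta)/3,\qquad d^2=(\theta-2x)/3.\tag{25}$$

The equilibrium inequalities of the averaged game are

$$z(+,-)\le z(+,+)\le z(-,+)\le z(-,-)\le z(+,-).$$

So $\bar{\mathcal C}$ consists of the uniform distribution, and $\iota=0$. The error $e_n=\operatorname{dist}(z_n,\bar{\mathcal C})$ is at least each of $|[x]_n|$, $|[y]_n|$ and $|[xy]_n|$.

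**Theorem 4.1:** In the game (25), the following hold.

1) For all $\varepsilon,\rho\in(0,1/2]$,
$$\langle e\rangle\ge c\sqrt{\varepsilon/(\varepsilon+\rho)}-C\varepsilon^{1/3}.$$

2) Let $\varepsilon\to0$ with $\varepsilon\le\rho\le1/2$, and let $n=n(\varepsilon)\le\log(1/\varepsilon)/(10\rho)$. Then
$$[xy]_n-\tfrac14\big(1-(1-\varepsilon)^n\big)\to0\quad\text{in probability.}$$

*Interpretation of Theorem 4.1:* By Part 1 and Theorem 3.2, the steady-state error in this game vanishes as $\varepsilon\to0$ if and only if $\rho/\varepsilon\to\infty$. Its mean square has exact order $\varepsilon/\rho$ for $\varepsilon\le\rho\le c\varepsilon^{1/3}$.

Now suppose $\varepsilon\le\rho\le A\varepsilon\log(1/\varepsilon)$ for a fixed $A$. By Part 2, at time $t=1/(10A)$ the process $z^\varepsilon(t)$ is at distance at least $(1-e^{-t})/4-o(1)$ from $\bar{\mathcal C}$ with probability tending to one, although $\iota=0$. So the speed condition in Part 3 of Theorem 3.2 cannot be weakened.

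*Proof of Part 1:* The first inequality of (22), applied to sensor 1, gives

$$-x_n[\theta]_n\ge|[\theta]_n|-4e_n-6r^1_n.$$

Also,

$$[x]_n[\theta]_n-[x]_{n-1}[\theta]_{n-1}=\varepsilon\,(x_n-[x]_{n-1})[\theta]_n+\varepsilon\,[x]_{n-1}(\theta_n-[\theta]_{n-1}).$$

The expectation of the left side tends to zero, so $|\langle x[\theta]\rangle|\le3\langle e\rangle$. Hence $7\langle e\rangle\ge\langle|[\theta]|\rangle-6\langle r^1\rangle$. Now use (20) and (24).

*Proof of Part 2:* Put $r_t=r^1_t+r^2_t$ and $r^*=\max_{t\le n}r_t$. Since $r_0=0$ and $|r_t-r_{t-1}|\le8\varepsilon$,

$$(r^*)^3\le\sum_{t=1}^n(r_t^3-r_{t-1}^3)^+\le24\varepsilon\sum_{t=1}^nr_t^2.$$

By (20) and $\varepsilon n\le\log(1/\varepsilon)$, we get $E(r^*)^3\le C\varepsilon^{2/3}\log^{5/3}(1/\varepsilon)$. Thus $r^*\le\varepsilon^{1/5}$ with probability tending to one.

Next we bound $r^-_t$, the sum of the negative parts of the four regrets. Define

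$$\Omega_\theta(R)=\sum_{l=1}^2\ \sum_{j=\pm1}(2-j\theta)\,R^l(j,-j).$$

For all actions,

$$\Omega_\theta(H(\theta,x,y))=-(2x-\theta)d^1-(2y-\theta)d^2=0.$$

So if the target equals $\theta$ throughout $(s,t]$, then $\Omega_\theta(R_t)=(1-\varepsilon)^{t-s}\Omega_\theta(R_s)$. The weights $2-j\theta$ are 1 or 3, whence $r^-_t\le3r^-_s+3r^*$.

Split $(0,n]$ into its $J$ maximal intervals of constant target value. Induction over these intervals gives

$$\max_{t\le n}\|R_t\|_1\le3^{J+1}r^*=:\Gamma.$$

By (21), $|[xd^1]_n|\le\Gamma$, and $|[d^2]_t|\le\Gamma$ for $t\le n$. Each interval $(s,t]$ contributes

$$\pm(1-\varepsilon)^{n-t}\big([d^2]_t-(1-\varepsilon)^{t-s}[d^2]_s\big)$$

to $[\theta d^2]_n$, so $|[\theta d^2]_n|\le2J\Gamma$. The identity $4xy-1=6xd^1-3\theta d^2$ now yields

$$|[4xy-1]_n|\le6(J+1)3^{J+1}r^*.$$

The variable $J-1$ is binomial with mean at most $\frac1{10}\log(1/\varepsilon)$. By Chebyshev's inequality, $J\le\frac18\log(1/\varepsilon)$ with probability tending to one. Since $\frac18\log3<\frac15$, the right side tends to zero in probability. ∎

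### B. Dependence on Network Size

**Theorem 4.2:** There is $c\in(0,1/2]$ with the following property. Let $M$ be odd and $M\varepsilon\le\rho\le c\varepsilon^{1/3}$. Then there is a game with $M$ independent binary targets and $M+1$ two-action sensors in which one sensor's equilibrium gap satisfies $\langle g^2\rangle\ge cM\varepsilon/\rho$.

Here $D=3M+4$ and $\gamma=1-(1-2\rho)^2\in[2\rho,4\rho]$. So the term $D\varepsilon/\gamma$ in Theorem 3.1 is attained up to a constant. The game depends on $M$ and $\varepsilon/\rho$.

*Proof:* For $1\le i\le M$, let $d^i=\theta^i$, and give these sensor–target pairs identical initial conditions. The pairs evolve independently, and each is a one-sensor instance of Algorithm 2.1. Apply (20), the second inequality of (22), and (24) to one pair. If $c$ is small enough,

$$\langle X^i\theta^i\rangle=\langle[X^i\theta^i]\rangle\ge\sqrt{\varepsilon/(18\rho)}-C\varepsilon^{1/3}\ge\tfrac15\sqrt{\varepsilon/\rho}.$$

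Let $F(\theta,x)=\operatorname{sign}\sum_{i=1}^Mx^i\theta^i$, which is centered. The expected majority of $M$ independent signs with mean $\beta$ vanishes at $\beta=0$ and has derivative

$$M\binom{M-1}{(M-1)/2}\Big(\frac{1-\beta^2}4\Big)^{(M-1)/2}.$$

This derivative is nonnegative, and is at least $c_1\sqrt M$ for $0\le\beta\le M^{-1/2}$, with an absolute constant $c_1\le1$. Hence $\langle F\rangle\ge4h$, where $h=\frac{c_1}{20}\sqrt{M\varepsilon/\rho}$.

Give an additional sensor, numbered 0, the gain $d^0=(F-h)/2$. Its gain in the averaged game is $-h/2$, so

$$g^0_n=\tfrac h2\,z_n(x^0=+1).$$

Part 4 of Theorem 3.1 gives $\langle[F]^2\rangle\le Ch^2$. For large $n$,

$$3h\le E[F]_n\le2h+\big(E[F]_n^2\,\Pr([F]_n\ge2h)\big)^{1/2},$$

so $\Pr([F]_n\ge2h)\ge c_2$. On this event $[d^0]_n\ge h/2$, and sensor 0 is active unless $r^0_n\ge h/2$. By (20), for large $n$ the latter event has probability at most

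$$C(M\varepsilon)^{2/3}/h^2\le C\rho/\varepsilon^{1/3}\le Cc.$$

Choose $c$ so that this is at most $c_2/2$. Then $\langle z(x^0=+1)\rangle\ge c_2/2$, and Jensen's inequality gives $\langle(g^0)^2\rangle\ge(c_2h/4)^2$. Decreasing $c$ if necessary completes the proof. ∎

### C. Matched Targets

Consider one binary target with $\rho=16\varepsilon$, and two sensors with

$$d^1=(2\theta+1)/3,\qquad d^2=(2\theta-1)/3.$$

In state $\theta$, the action $\theta$ is strictly dominant for both sensors. So every distribution in the convex hull of $\mathcal C(+1)\cup\mathcal C(-1)$ gives zero mass to $(+,-)$.

**Theorem 4.3:** In this game, for all sufficiently small $\varepsilon$ and all $n\ge3/\varepsilon$, we have $Ez_n(+,-)\ge1/4$.

*Interpretation of Theorem 4.3:* Every weak limit $z(\cdot)$ of $z^\varepsilon(\cdot)$ satisfies $Ez(t)(+,-)\ge1/4$ for all $t>3$. With positive probability, its limit set is therefore not contained even in the convex hull of the correlated equilibrium sets. This answers in the negative the question raised after [1, Theorem 3.2]. The statement concerns Algorithm 2.1, not the variants in [5], [6].

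*Proof:* By (23) and Chebyshev's inequality, $\Pr(|[\theta]_n|<1/4)\ge1/2$. For $n\ge2/\varepsilon$ we have $[1]_n>0.86$, so on this event $[d^1]_n>0.12$ and $[d^2]_n<-0.12$. By (20) and (22),

$$\Pr(X_n=(+,-))\ge\tfrac12-o(1)$$

uniformly in $n\ge2/\varepsilon$. For $n\ge3/\varepsilon$, (7) then gives $Ez_n(+,-)\ge(1-e^{-1})/2-o(1)\ge1/4$. ∎

## V. CONCLUSION

Regret matching with inertia preserves a spanning-tree measure up to a factor set by the step size and the numbers of actions. This limits how strongly the network can remain correlated with Markovian targets. It extends the analysis of [1] to all target speeds, with the averaged game as the limit for fast targets. The worst-case thresholds are $\rho\gg\varepsilon$ in steady state and $\rho\gg\varepsilon\log(1/\varepsilon)$ on the adaptation time scale. The proof requires exogenous Markovian targets and does not cover the regret resets proposed in [1], which are not injective.

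## APPENDIX: EXISTENCE OF THE STEADY STATE

The argument below is of a standard type for learning models with contracting updates [17].

**Lemma A.1:** Let $W_n$ consist of $R_n$ and finitely many further coordinates, with $W_{n+1}=(1-\varepsilon)W_n+\varepsilon G(\theta_{n+1},X_{n+1})$ for a fixed vector function $G$. Then $E\phi(\theta_n,X_n,W_n)$ converges for every continuous $\phi$.

*Proof:* The process is Markov on $\Theta\times S\times\mathcal K$ for a suitable compact box $\mathcal K$. Its transition operator $\mathcal U$ is a contraction on the complex continuous functions on this space.

Couple two copies started at $(\theta,x,w)$ and $(\theta,x,w')$ as in the proof of (12). Their actions ever disagree with probability at most $L\|w-w'\|_\infty/\varepsilon$. Otherwise their continuous coordinates stay within $\|w-w'\|_\infty$ of each other. So $\{\mathcal U^n\phi\}$ is equicontinuous, and it is relatively compact by the Arzelà–Ascoli theorem.

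The Jacobs–de Leeuw–Glicksberg theorem [18, Sec. 2.4] applies to a contraction with relatively compact orbits. It states that the space is the direct sum of the closed span of the eigenvectors with eigenvalues of modulus one and the subspace on which $\|\mathcal U^n\phi\|\to0$. It therefore suffices to show that 1 is the only such eigenvalue.

Let $\mathcal U\psi=\lambda\psi$ with $|\lambda|=1$ and $\psi\ne0$, and let $\omega_0$ maximize $|\psi|$. By strict convexity of the disc, $\psi(\omega')=\lambda\psi(\omega_0)$ for every successor $\omega'$ of positive probability. The transition that keeps $(\theta,x)$ unchanged always has positive probability. Repeating it gives states $\omega_k$ with $\psi(\omega_k)=\lambda^k\psi(\omega_0)$. These states converge to $(\theta,x,G(\theta,x))$. Hence $\lambda^k$ converges, and $\lambda=1$. ∎
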